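# A Tight Cryptographic Limit on Agnostic Learning from Collective Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Wortman reduce learning the behavior of $N$ agents over $T$ steps to learning a single agent, and ask for an agnostic extension of their model. In that extension, their reduction multiplies the error of the best model in the class by $O(NT)$. Assuming one-way functions secure against circuits, we show that no polynomial-time algorithm can do better in general.

We also determine how much it helps to be able to learn groups. For every polynomially bounded $k$, we use a public random string to construct a class of probabilistic strategies for which the best efficiently achievable approximation factor for $\ell$ decisions is $\Theta(\max\{1,\ell/k\})$. This holds for $\ell$ up to any prescribed polynomial, in both total variation and squared Hellinger distance.

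## 1 Introduction

The theory of learning from collective behavior [12] rests on one general result: if a class of strategies is efficiently learnable from i.i.d. examples, then so is any population whose agents use those strategies. The proof learns each agent separately and adds up the errors of the $NT$ decisions in a trajectory. When every agent's strategy lies in the class, this sum is harmless, because more data makes each term small.

Kearns and Wortman close by proposing an agnostic [11] version, in which the strategies may lie outside the class. Now more data does not remove the error. If the best population in the class has error $\mathrm{OPT}$, the reduction guarantees only $O(NT)\cdot\mathrm{OPT}$. Could a cleverer algorithm avoid this loss? Would it help if we could learn a constant fraction of the population jointly?

We show that, for general classes and under a standard cryptographic assumption, adding up errors is optimal at every scale. Our hard population is simple. Its state stores a random string $z$, and each agent occasionally announces a pseudorandom bit of $z$. No efficient observer can imitate it. The work lies in finding a class that approximates this population well, yet can be learned agnostically in small groups *under every distribution*. We arrange for each strategy in the class to behave conspicuously on a small secret set of states. If the data visits that set at a constant fraction of its natural rate, the strategy either gives away its secret or fits badly. If the data visits it less often, we decode the secret from the shortfall.

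The closest earlier work concerns misspecified sequence models of length $H$. In squared Hellinger distance, Rohatgi et al. [13] prove that a constant factor is statistically attainable, and that learners of next-token-prediction type lose $\Omega(H)$. For autoregressive linear models, they give cryptographic evidence against factors $2^{(\log H)^{1-\Omega(1)}}$ for all efficient learners, and for binary tokens they attain $\lceil H/k\rceil$ for every constant $k$. Jiang et al. [10] study square-root amplification for proper learners, and Xu et al. [15] study statistical guarantees in KL divergence. For the well-specified case, see [3, 5]. Our bound is linear, covers all efficient learners, including improper ones, and stays tight as $k$ grows. It concerns a specially constructed class, so it does not settle the case of linear models.

Hiding a pseudorandom function in a class that leaks its key in chosen circumstances is an established technique [1, 2, 4], as is encoding the leak with an error-correcting code [2, 4]. The main new tool here is a leak carried by missing examples, whose threshold is sharp up to a constant factor.

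Assuming one-way functions secure against circuits, we obtain:

- A class whose single agents are agnostically learnable within a constant factor, but for which $\mathrm{OPT}\le 12/(NT)$ can force every efficient learner of the population to have error $1/3$.
- For every polynomially bounded $k$, a class whose efficient approximation factor is constant up to $k$ decisions and then grows linearly over any prescribed polynomial range. This matches a general upper bound in total variation.

Section 2 defines the model and proves the upper bound, and Section 3 states the lower bounds. Section 4 builds the class. Sections 5 and 6 give the learning algorithm and the hardness argument. Two technical proofs appear in the appendix.

## 2 The Model

### 2.1 Strategies and Partial Trajectories

There are $N$ agents and a set $\mathcal S$ of $K$ actions. A *strategy* maps a state $\vec s\in\mathcal S^N$ to a distribution on $\mathcal S$. The initial state is drawn from an unknown distribution $P$. In each round, the agents independently apply their strategies to the current state, and their actions form the next state.

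**Definition 1** *A* **length** *is a positive integer $\ell$ that is at most $N$ or is a multiple of $N$. For a strategy vector $\vec p$, let $Q^\ell_{\vec p}$ be the joint law of the initial state and the first $\ell$ decisions, ordered by round and then by agent.*

Thus $\ell=1$ gives one labeled example for one agent, $\ell\le N$ gives one step of a group, and $\ell=NT$ gives a full $T$-trajectory. We usually omit the superscript.

We use the distances
$$\mathrm{TV}(\mu,\mu')=\tfrac12\sum_y|\mu(y)-\mu'(y)|,\qquad \mathrm H^2(\mu,\mu')=\tfrac12\sum_y\left(\sqrt{\mu(y)}-\sqrt{\mu'(y)}\right)^2 .$$
The first is half the $\mathcal L_1$ distance used in [12]. Neither increases when a function is applied to the outcome. Also $\mathrm H^2\le \mathrm{TV}$, and $\mathrm H^2(\mu,\mu'')\le2\mathrm H^2(\mu,\mu')+2\mathrm H^2(\mu',\mu'')$.

### 2.2 Agnostic Learning

A class $\mathcal C$ specifies a set of strategies for each sufficiently large $N$. It may have a public description of polynomial size, which learners can read. A learner outputs a randomized circuit that maps an initial state to $\ell$ decisions. We write $\hat Q$ for the resulting joint law when the initial state has law $P$.

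**Definition 2** *Let $d$ be $\mathrm{TV}$ or $\mathrm H^2$. The class $\mathcal C$ is* **$\rho$-learnable at length $\ell$** *if some algorithm does the following for every $P$, every strategy vector $\vec p$ (not necessarily from $\mathcal C$), and all $\epsilon,\delta\in(0,1)$. Given independent samples from $Q=Q_{\vec p}$, it runs in time polynomial in $N,\ell,1/\epsilon,1/\delta$, and with probability at least $1-\delta$ achieves*
$$d(\hat Q,Q)\le\rho\cdot\mathrm{OPT}+\epsilon,\qquad \mathrm{OPT}=\inf_{\vec c\in\mathcal C^N}d(Q_{\vec c},Q).$$

Lengths $1$ and $NT$ give the agnostic forms of Definitions 5 and 2 of [12], respectively. As usual, the best approximation factor is taken over $\rho\ge1$.

### 2.3 What the Reduction Gives

The coupling argument of [12, Theorem 6] extends directly to blocks of decisions.

**Proposition 3** *Suppose that $k$ divides $N$, or that $k=Nt$ with $t$ dividing $T$. In total variation, every class that is $\alpha$-learnable at length $k$ is $(2\alpha NT/k)$-learnable at length $NT$.*

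**Proof:** Split the decisions into $NT/k$ consecutive blocks. Given all earlier blocks, the law of a block depends only on the last complete state before it, which we call its input.

Fix $\vec c\in\mathcal C^N$ and let $D=\mathrm{TV}(Q,Q_{\vec c})$. The joint laws of a block and its input under $Q$ and $Q_{\vec c}$ are within $D$. Replacing the input's law under $Q_{\vec c}$ by its law under $Q$ costs at most another $D$. Each block is therefore a length-$k$ problem with optimum at most $2\,\mathrm{OPT}$. Learn each to error $2\alpha\,\mathrm{OPT}+\epsilon k/(NT)$, with failure probability $\delta k/(NT)$.

Run the learned samplers in order, coupling each optimally with the true block while the histories agree. The probability that the first disagreement occurs in a given block is at most that block's error. Summing over blocks proves the claim. ■

## 3 Optimality of the Reduction

Throughout, one-way functions are assumed secure against polynomial-size circuits. The lower bounds also hold for learners that are polynomial-size circuits. The public description of each class includes a uniformly random string, which works with probability $1-o(1)$ and is then fixed.

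**Theorem 4** *Assume one-way functions exist. Fix constants $a,\gamma>0$ and a polynomially bounded positive integer $k=k(N)$. There is a finite class of efficiently samplable strategies, over $K\le N^\gamma$ actions, such that for every length $\ell=\ell(N)\le kN^a$, in both $\mathrm{TV}$ and $\mathrm H^2$:*

1. *the class is $600\max\{1,\ell/k\}$-learnable at length $\ell$;*
2. *the class is not $\ell/(200k)$-learnable at length $\ell$.*

So for polynomially bounded $T$, the dependence on $NT/k$ in Proposition 3 is optimal. Taking $T=1$ shows that the loss needs no feedback over time, since population size alone causes it. Taking $k=\lfloor N/(200\rho)\rfloor$, for any constant $\rho$, gives a class for which groups of $\Omega(N)$ agents are $600$-learnable but the whole population is not $\rho$-learnable.

The construction also locates the amount of misspecification at which efficient learning breaks down.

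**Theorem 5** *Assume one-way functions exist, and let $T=T(N)$ be polynomially bounded. There is a class that is $600$-learnable at length $1$ and has the following property in total variation at length $NT$. For every learner running in time polynomial in $N$, and all large $N$, some population with $\mathrm{OPT}\le12/(NT)$ forces error at least $1/3$ with probability $1-o(1)$. This holds even if the learner chooses the initial states of its training trajectories.*

By Proposition 3, error below $1/3$ is attainable for this same class whenever $\mathrm{OPT}$ is at most a sufficiently small constant times $1/(NT)$.

## 4 The Strategy Class

Let $\eta=\eta(N)$ be a power of $1/2$ with $N^{-O(1)}\le\eta\le N^{-a}$, for a constant $a>0$. Let $L$ be the largest power of two not exceeding $N^{\min\{a/5,\gamma/5,1/2\}}$. Then $\eta\le L^{-5}$, both $N$ and $1/\eta$ are polynomial in $L$, and $3L\le N$ for large $N$. Put
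$$\theta=\eta/k .$$
We call the strings in $\{0,1\}^{3L}$ *contexts*.

### 4.1 Decoding from What Is Present

Let $\mathbb F$ be a finite field with more than $L$ elements. For $w\in\{0,1\}^L$, let $G_w\subseteq\mathbb F^2$ be the graph of the polynomial $\sum_{j=1}^L w_jx^{j-1}$. Distinct graphs share fewer than $L$ points.

**Lemma 6** *Given nonnegative rational weights $\mu$ on $\mathbb F^2$ with total $A$, one can compute, in time polynomial in $|\mathbb F|$ and the input size, a list containing every $w$ with*
$$\sum_{u\in G_w}\sqrt{\mu(u)}>2\sqrt{LA}.$$

**Proof:** We use the weighted reconstruction theorem of Guruswami and Sudan [8]. Given nonnegative integer weights $\omega$ on $\mathbb F^2$, it finds all polynomials of degree at most $L$ whose graphs have weight greater than $\sqrt L\,\|\omega\|_2$, in time polynomial in $|\mathbb F|$ and $\sum_u\omega(u)$.

Assume $A>0$, and take $\omega(u)=\lceil|\mathbb F|\sqrt{\mu(u)/A}\rceil$. Then $\|\omega\|_2\le2|\mathbb F|$, while each graph in the statement has weight greater than $2|\mathbb F|\sqrt L$. ■

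### 4.2 Decoding from What Is Absent

The next lemma assigns each string $\sigma$ a sparse set of contexts. Any sufficiently large collection of contexts that contains too few members of this set reveals $\sigma$, however the collection was chosen.

**Lemma 7** *With probability $1-o(1)$, a public random string of polynomial length defines sets of contexts $B_\sigma$, for $\sigma\in\{0,1\}^L$, with the following properties for some $n=\mathrm{poly}(L)$.*

1. *Each $B_\sigma$ has density at most $2\eta$, and membership is decidable in polynomial time given $\sigma$.*
2. *Given any set $Z$ of $n$ distinct contexts, a polynomial-time algorithm outputs a list containing every $\sigma$ with $|Z\cap B_\sigma|\le\eta n/8$.*

The constant ratio between $2\eta$ and $\eta/8$ is what makes our bounds tight. The proof is in Appendix A.1.

### 4.3 Puzzles with Unique Solutions

A learner must be able to recognize the correct secret in a list. The following lemma combines standard arguments [6, 7, 9, 14], and is proved in Appendix A.2.

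**Lemma 8** *If one-way functions exist, there are a polynomial-time predicate $V(\tau,\sigma)$, polynomial-time Boolean functions $F_{\tau,\sigma}$ on contexts, and a distribution on pairs $(\tau,\sigma)\in\{0,1\}^{L/2}\times\{0,1\}^L$, such that:*

1. *for every pair in the support, $\sigma$ is the only string with $V(\tau,\sigma)=1$;*
2. *polynomial-size oracle circuits given $\tau$ distinguish $F_{\tau,\sigma}$ from a random function with only negligible advantage.*

We call $\tau$ a *puzzle* and $\sigma$ its *solution*.

### 4.4 The Strategies

Let $m=16L$, and let $U_w$ be the uniform distribution on $G_w\subseteq\mathbb F_m^2$. An action consists of a *bit*, a *badge* in $\mathbb F_m^2$, and a *message* in $\{\bot,0,1\}\cup\mathbb F_m^2$. Hence $K=O(L^4)\le N^\gamma$. Messages in $\mathbb F_m^2$ are called *alarms*. The context of a state is the string of bits of its first $3L$ agents.

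The class $\mathcal C$ has a strategy $c_{j,\tau,\sigma}$ for every $j\in[N]$ and every $(\tau,\sigma)$ in the support of the distribution of Lemma 8. Its *name* is the pair $(j,\tau)$, written as an $L$-bit string. On a state with context $z$, it chooses the three components independently:

- **Bit.** Copy the current bit of agent $j$.
- **Badge.** Draw a point from $U_{(j,\tau)}$.
- **Message.** If $z\in B_\sigma$, send an alarm drawn from $U_\sigma$. Otherwise send $F_{\tau,\sigma}(z)$ with probability $\theta$, and $\bot$ with probability $1-\theta$.

Badges tell a learner which puzzle each agent holds. The remaining difficulty is to solve it.

## 5 Learning the Class

The algorithm tries to solve each agent's puzzle in two ways, and memorizes common contexts for the agents where both fail. In its final step, each trajectory contributes at most one message. This prevents a small set of atypical trajectories from misleading it about many agents at once.

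**Lemma 9** *Let $\ell$ be a length with $\ell\theta\le1/2$. There is a polynomial-time learner such that, for every $Q$ and every fixed $\vec c\in\mathcal C^N$, with probability at least $1-\delta$,*
$$\mathrm{TV}(\hat Q,Q_{\vec c})\le(40+256\,\ell/k)\,\mathrm H^2(Q,Q_{\vec c})+\epsilon .$$

**Proof:** Write $c_i=c_{j_i,\tau_i,\sigma_i}$ and $F_i=F_{\tau_i,\sigma_i}$. We consider only the agents that act among the first $\ell$ decisions. Each of them acts in every observed round. Set
$$h=\mathrm H^2(Q,Q_{\vec c}),\qquad \epsilon'=\epsilon/(300\ell),\qquad h'=2h+2\epsilon' .$$
If $h>1/40$, any output satisfies the bound. So assume $h\le1/40$, which gives $h'\le1/10$.

Several times we estimate the law of a statistic with polynomially many values, using fresh samples, to total variation $\epsilon'$. If $\hat\mu$ is the estimate and $\mu^*$ is the statistic's law under $Q_{\vec c}$, then
$$\mathrm H^2(\hat\mu,\mu^*)\le h'. \tag{1}$$
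Polynomially many samples make all the sampling steps below succeed together with probability $1-\delta$. We assume that they do.

**Step 1: Read the names.** For each agent $i$, estimate the law $\hat\mu$ of its first badge. Apply Lemma 6, and select the listed $w$ that minimizes $\mathrm H^2(\hat\mu,U_w)$.

By (1), the true name $w$ satisfies $\sum_{u\in G_w}\sqrt{\hat\mu(u)}\ge0.9\sqrt m>2\sqrt L$, so it is listed. Any other $w'$ has $\mathrm H^2(U_w,U_{w'})\ge15/16$, so it cannot also be within $1/10$ of $\hat\mu$. We therefore learn every $(j_i,\tau_i)$.

The indices $j_i$ determine how bits evolve under $\vec c$. For an initial state $x$, we can now compute the context on which agents would act in each round under $\vec c$. Call these the *contexts of $x$*. We always use these computed contexts, whatever bits the sampled trajectory contains.

From now on, every decoded string is tested against every puzzle with $V$. An agent is *resolved* once its puzzle is solved. By uniqueness, we then know its strategy exactly.

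**Step 2: Decode from absence.** Let $\kappa=\epsilon'/(2n^2)$. Sample initial states and let $\Lambda$ be the set of all their contexts. At most $\ell/\kappa$ strings occur as a context with probability at least $\kappa$, so polynomially many samples put all of these in $\Lambda$.

Call $x$ *novel* if it has a context outside $\Lambda$, and let $z^*(x)$ be the first such context. Let $\nu$ be the probability that $x$ is novel. Draw $n$ novel states by rejection sampling, and if their values of $z^*$ are distinct, apply Lemma 7. Repeat $O(\log(N/\delta))$ times, within a polynomial sampling budget that suffices when $\nu\ge\epsilon'$.

Suppose $\nu\ge\epsilon'$. Given novelty, each value of $z^*$ has probability at most $\kappa/\epsilon'$, so the $n$ values are distinct with probability at least $3/4$. If $\Pr[z^*\in B_{\sigma_i}\mid\text{novel}]\le\eta/16$, Markov's inequality shows that at most $\eta n/8$ of them lie in $B_{\sigma_i}$ with probability at least $1/2$. Each repetition then finds $\sigma_i$ with probability at least $1/4$. We may thus assume that
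$$\nu\ge\epsilon'\text{ and }i\text{ unresolved}\quad\Longrightarrow\quad\Pr[z^*\in B_{\sigma_i}\mid\text{novel}]>\eta/16. \tag{2}$$

**Step 3: Listen to the first message.** Let $W$ be the set of unresolved agents. Define a statistic $Y$ from the first message other than $\bot$ sent by an agent in $W$:

- if it is an alarm $u$ sent by $i$, set $Y=(i,u)$;
- if it is a value $b\in\{0,1\}$ sent by $i$ in a round with context $z\in\Lambda$, set $Y=(i,z,b)$;
- in all other cases, including when there is no such message, set $Y=*$.

Estimate the law $\hat\mu$ of $Y$. For each $i\in W$, apply Lemma 6 to the weights $u\mapsto\hat\mu(i,u)$. If this resolves an agent, update $W$ and repeat the step. There are at most $N+1$ iterations. Below, $W$, $\hat\mu$ and $\mu^*$ refer to the last one.

**Output.** Resolved agents use their exact strategies. An agent $i\in W$ generates its bit and badge according to its name. On context $z$, it sends $\hat F_i(z)$ with probability $\theta$ and $\bot$ otherwise. For $z\in\Lambda$, we take $\hat F_i(z)$ to be a value $b$ maximizing $\hat\mu(i,z,b)$. Elsewhere we take it to be $0$.

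**Analysis.** If $W$ is empty, then $\hat Q=Q_{\vec c}$. Otherwise, call $x$ *clean* if none of its contexts lies in $\bigcup_{i\in W}B_{\sigma_i}$. Let $\beta$ be the probability that $x$ is not clean. Let $e(x)$ count the decisions by agents $i\in W$ whose context $z$ lies in $\Lambda$ and has $\hat F_i(z)\ne F_i(z)$.

Given $x$, both $\hat Q$ and $Q_{\vec c}$ are product distributions, and they differ only in the messages of $W$. Hence
$$\mathrm{TV}(\hat Q,Q_{\vec c})\le\beta+\theta\,\mathrm E[\mathbf 1_{\rm clean}\,e(x)]+\theta\ell\nu. \tag{3}$$
We bound the three terms in turn.

*Alarms.* The restriction of $\mu^*$ to alarms of agent $i$ has the form $\beta_iU_{\sigma_i}$. If $x$ is not clean, all messages of $W$ before its first alarm are $\bot$ with probability at least $(1-\theta)^\ell\ge1/2$. Thus $\sum_{i\in W}\beta_i\ge\beta/2$.

Let $A_i=\sum_u\hat\mu(i,u)$. Since $\sigma_i$ was not listed,
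$$\sum_u\sqrt{\hat\mu(i,u)\mu^*(i,u)}\le\sqrt{\beta_i/m}\cdot2\sqrt{LA_i}=\tfrac12\sqrt{A_i\beta_i}.$$
These outcomes therefore contribute at least $\frac12(A_i+\beta_i-\sqrt{A_i\beta_i})\ge\beta_i/4$ to $\mathrm H^2(\hat\mu,\mu^*)$. Summing and using (1) gives $\beta\le8h'$.

*Memorized contexts.* Suppose $i\in W$, $z\in\Lambda$ and $\hat F_i(z)\ne F_i(z)$. Put $a_{i,z}=\mu^*(i,z,F_i(z))$ and $v=\hat\mu(i,z,F_i(z))$. The opposite value has mass zero under $\mu^*$ and at least $v$ under $\hat\mu$. The two outcomes contribute at least
$$\tfrac12\left[(\sqrt{a_{i,z}}-\sqrt v)^2+v\right]\ge a_{i,z}/4$$
to $\mathrm H^2(\hat\mu,\mu^*)$. So the sum of $a_{i,z}$ over all such pairs is at most $4h'$.

On a clean $x$, each decision counted by $e(x)$ supplies the first message of $W$ other than $\bot$ with probability at least $\theta/2$ under $Q_{\vec c}$. These events are disjoint. Therefore $\theta\,\mathrm E[\mathbf 1_{\rm clean}\,e(x)]\le8h'$.

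*Novel contexts.* If $\nu<\epsilon'$, the last term of (3) is at most $\epsilon'$. Otherwise (2) gives $\beta\ge\nu\eta/16$, and so $\theta\ell\nu\le16\beta\ell/k\le128h'\ell/k$.

Altogether, (3) is at most $(16+128\ell/k)(2h+2\epsilon')+\epsilon'$, which proves the lemma. ■

## 6 Hardness of Learning the Population

Fix $(\tau,\sigma)$. In the *hard population*, agent $i$ behaves like $c_{i,\tau,\sigma}$ except that it never raises an alarm. On every context $z$, it sends $F_{\tau,\sigma}(z)$ with probability $\theta$ and $\bot$ otherwise. The initial context is uniform, and the rest of the initial state is fixed.

Every agent copies its own bit, so the context never changes. Unless that one context lies in $B_\sigma$, the population behaves exactly like $(c_{i,\tau,\sigma})_{i\in[N]}$. At every length, and in both distances,
$$\mathrm{OPT}\le2\eta. \tag{4}$$

**Lemma 10** *Let $\ell$ be a polynomially bounded length, and let $\psi=1-(1-\theta)^\ell$. Consider any polynomial-size learner, even one that chooses its training initial states. Except with negligible probability over $(\tau,\sigma)$ and the training process, its output on the hard population satisfies*
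$$\mathrm{TV}(\hat Q,Q)\ge3\psi/8\qquad\text{and}\qquad \mathrm H^2(\hat Q,Q)\ge\psi/16.$$

**Proof:** Give an outcome with initial context $z$ the score $+1$ if its first message other than $\bot$ is $F_{\tau,\sigma}(z)$. Give it the score $-1$ if that message is $1-F_{\tau,\sigma}(z)$, and $0$ in all other cases. Under $Q$, the scores $+1$ and $-1$ have probabilities $\psi$ and $0$. Let $v_+$ and $v_-$ be their probabilities under $\hat Q$.

We claim that $v_+-v_-\le\psi/4$, except with negligible probability. A distinguisher with $\tau$ and an oracle for $F_{\tau,\sigma}$ can simulate the hard population from any state, because nothing else in that population's behavior uses $\sigma$. It runs the learner on this simulation. It then runs the resulting sampler on $\lceil N/\psi^2\rceil$ fresh initial states, scores the outcomes using its oracle, and accepts if the average exceeds $\psi/8$. Since $\psi\ge\theta$, it has polynomial size.

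With the real oracle, Hoeffding's inequality shows that it accepts with probability $1-e^{-\Omega(N)}$ whenever $v_+-v_->\psi/4$. Now suppose the oracle is a random function. Except with negligible probability, the test contexts are distinct and were not queried in training. Given the sampler's outputs, the nonzero scores are then independent fair signs, so acceptance has negligible probability. The claim follows from Lemma 8.

Consequently $\mathrm{TV}(\hat Q,Q)\ge\frac12(\psi-v_++v_-)\ge3\psi/8$. Also $\sqrt{v_+}\le\sqrt{v_-}+\sqrt\psi/2$, which gives
$$\mathrm H^2(\hat Q,Q)\ge\tfrac12\left[(\sqrt\psi-\sqrt{v_+})^2+v_-\right]\ge\tfrac14\left(\sqrt\psi-\sqrt{v_+}+\sqrt{v_-}\right)^2\ge\psi/16.\quad■$$

**Proof of Theorem 4:** Choose $\eta\in(N^{-a}/4,\,N^{-a}/2]$, so that $\ell\theta\le1/2$.

For part 1, apply Lemma 9, with accuracy $\epsilon/2$, to a vector $\vec c$ attaining $\mathrm{OPT}$. The inequalities in Section 2.1 give the factor $41+256\ell/k$ for $\mathrm{TV}$ and $82+512\ell/k$ for $\mathrm H^2$. Both are at most $600\max\{1,\ell/k\}$.

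For part 2, run a supposed learner with $\epsilon=\theta/100$ and $\delta=1/2$. By (4), on every hard population its error is at most
$$\frac{\ell}{200k}\cdot2\eta+\frac\theta{100}\le\frac{\ell\theta}{50}$$
with probability at least $1/2$. But $\psi\ge\ell\theta/2$, so Lemma 10 forces error at least $\ell\theta/32$ in both distances, except with negligible probability. ■

**Proof of Theorem 5:** Take $k=1$, $a=1/2$, $\gamma=1$ and $\eta\in[3/(NT),\,6/(NT))$. Learnability at length $1$ follows from Lemma 9 as above, and (4) gives $\mathrm{OPT}\le12/(NT)$. At length $NT$ we have $\psi\ge1-e^{-3}$, so $3\psi/8>1/3$. Apply Lemma 10 and fix a pair $(\tau,\sigma)$ by averaging. ■

The obstruction is purely computational. With unlimited time and polynomially many samples, Step 1 followed by exhaustive search for the solutions achieves the factor $40$ at every length.

## 7 Conclusions and Future Work

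If one-way functions exist, then the worst-case cost of passing from agnostic learning of $k$ decisions to agnostic learning of a population is $\Theta(NT/k)$ in total variation, for polynomial horizons and blocks as in Proposition 3. A better guarantee must use more about the class than the constant-factor learnability of its small groups.

Our class is artificial, and its action set grows with $N$. We do not know whether the same bound holds with two actions, or what the best efficient factors are for the crowd affinity classes of [12]. An explicit construction for Lemma 7 would remove the public random string.

## A Proofs from Section 4

### A.1 Proof of Lemma 7

Each context will select $r$ points of a plane, and will belong to $B_\sigma$ if one of them lies on $G_\sigma$. If few contexts of $Z$ belong to $B_\sigma$, then either the points of $G_\sigma$ are selected unusually rarely, or they tend to be selected together. We decode in both cases.

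**Construction.** Set
$$r=4096L^2,\qquad q=r/\eta,\qquad n=q^4,\qquad\Delta=8Lr^4.$$
In this proof, graphs are taken over $\mathbb F_q$. Since $\eta\le L^{-5}$, for large $L$ we have
$$r\Delta\le q^2/(128L). \tag{5}$$

The public string describes an $nr$-wise independent function $R:\{0,1\}^{3L}\times[r]\to\mathbb F_q^2$ with uniform values. For example, use a random polynomial of degree less than $nr$ over $\mathbb F_{2^{4L}}$ and truncate its values. Define
$$B_\sigma=\{z: R(z,i)\in G_\sigma\text{ for some }i\in[r]\}.$$

The events $z\in B_\sigma$ are pairwise independent, and each has probability at most $r/q=\eta$. By Chebyshev's inequality and a union bound, the probability that some $B_\sigma$ has density above $2\eta$ is at most $2^L/(\eta2^{3L})=o(1)$. This proves part 1.

**A covering property.** Let $\Gamma$ assign to each point $u$ a set $\Gamma(u)$ of at most $\Delta$ points. Call a pair $(z,i)$ *fresh* if $R(z,i)\notin\Gamma(R(z,j))$ for all $j<i$. We claim that, with probability $1-o(1)$,
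$$\#\{(z,i)\in Z\times[r]:(z,i)\text{ is fresh and }R(z,i)\in X\}\ \ge\ \frac{nr|X|}{2q^2} \tag{6}$$
simultaneously for every $\Gamma$, every set $Z$ of $n$ contexts, and every $X\subseteq\mathbb F_q^2$ with $|X|\ge q^2/(32L)$.

Fix $\Gamma$, $Z$ and $X$. Reveal the $nr$ independent values of $R$ on $Z\times[r]$, in increasing order of $i$ for each $z$. By (5), each pair is counted in (6) with conditional probability at least
$$(|X|-r\Delta)/q^2\ge3|X|/(4q^2).$$
The count therefore dominates a binomial variable with mean $3nr|X|/(4q^2)$. By the Chernoff bound, it falls below two thirds of this mean with probability at most
$$\exp\left(-\frac{nr|X|}{24q^2}\right)\le\exp\left(-\frac{nr}{768L}\right)\le e^{-5Ln}.$$
There are at most $2^{q^4}\cdot2^{3Ln}\cdot2^{q^2}\le2^{4Ln}$ triples $(\Gamma,Z,X)$, which proves the claim. Fix an $R$ satisfying both the claim and part 1.

**The decoder.** Given $Z$, define
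$$Z_u=\{z\in Z:R(z,i)=u\text{ for some }i\}.$$
If $Z_u$ is nonempty, let $\pi_u$ be the law of $R(z,i)$ for uniform $(z,i)\in Z_u\times[r]$, and set $\Gamma(u)=\{v:\pi_u(v)>1/\Delta\}$. Otherwise set $\Gamma(u)=\emptyset$. In either case $|\Gamma(u)|\le\Delta$.

Using this $\Gamma$, let $X$ be the set of points that equal $R(z,i)$ for fewer than $nr/(2q^2)$ fresh pairs in $Z\times[r]$. By (6), we have $|X|<q^2/(32L)$.

Apply Lemma 6 to the indicator of $X$, and to each $\pi_u$ restricted to the complement of $\Gamma(u)$. Output the union of the lists. This takes polynomial time.

**Correctness.** Suppose $b=|Z\cap B_\sigma|\le\eta n/8$. If $|X\cap G_\sigma|\ge q/2$, the first call lists $\sigma$, because $q/2>2\sqrt{L|X|}$.

Otherwise, call $(z,i)\in Z\times[r]$ a *hit* if $R(z,i)\in G_\sigma$. The number of fresh hits is at least
$$\frac q2\cdot\frac{nr}{2q^2}=\frac{\eta n}4\ge2b.$$
In particular there is a hit, so $b>0$. Exactly $b$ hits are the first hit of their context, so at least $b$ fresh hits are not.

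For such a hit $(z,i)$, let $u\in G_\sigma$ be the value of the first hit of $z$. Then $z\in Z_u$, and freshness gives $R(z,i)\in G_\sigma\setminus\Gamma(u)$. Summing over the $u\in G_\sigma$ with $Z_u\neq\emptyset$, we obtain
$$\sum_u r|Z_u|\,\pi_u(G_\sigma\setminus\Gamma(u))\ge b.$$
Each of these sets $Z_u$ lies in $Z\cap B_\sigma$, and each context belongs to at most $r$ of them. Thus $\sum_u|Z_u|\le rb$, and some $u$ has $\pi_u(G_\sigma\setminus\Gamma(u))\ge1/r^2$.

Outside $\Gamma(u)$ we have $\sqrt{\pi_u(v)}\ge\sqrt\Delta\,\pi_u(v)$. Hence
$$\sum_{v\in G_\sigma\setminus\Gamma(u)}\sqrt{\pi_u(v)}\ge\frac{\sqrt\Delta}{r^2}=\sqrt{8L}>2\sqrt L.$$
The restricted weights have total at most $1$, so the call for $u$ lists $\sigma$. ■

### A.2 Proof of Lemma 8

Let $f$ be one-way on $\lambda$-bit inputs, where $\lambda$ is a sufficiently small fixed power of $L$. We first isolate a preimage by hashing, as in [9, 14].

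Draw $x$ uniformly, and put $y=f(x)$, $D=|f^{-1}(y)|$ and $i=\lceil\log_2D\rceil+1$. Draw a uniform binary $i\times\lambda$ matrix $A$, and let $w=(y,A,Ax)$. With probability at least $1-(D-1)2^{-i}\ge1/2$, the string $x$ is the only preimage of $y$ with the given hash value.

Suppose a polynomial-size circuit recovers $x$ from $w$ with probability $\xi$. Given $y$, the collision probability of $(A,Ax)$ is at most $1+2^i/D\le5$ times that of a uniform pair of the same shape. By Cauchy–Schwarz, an event of probability $\xi_y$ under the former has probability at least $\xi_y^2/5$ under the latter. Apply this to the event that the circuit outputs a preimage of $y$, and average over $y$. Guessing $i$ and supplying a uniform pair then inverts $f$ with probability at least $\xi^2/(5(\lambda+1))$. So $\xi$ is negligible. It remains negligible after conditioning on uniqueness, which we do from now on.

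The Goldreich–Levin theorem [7] converts a circuit that predicts $\langle g,x\rangle \bmod 2$ from $(w,g)$ with non-negligible advantage, for uniform $g$, into one that recovers $x$ from $w$ with non-negligible probability. It applies to any joint distribution of $(w,x)$. Hence this inner product is pseudorandom given $(w,g)$.

Take $\lambda$ independent copies $(w_j,g_j,x_j)$. Let $\tau$ encode all the pairs $(w_j,g_j)$, and let $\sigma$ encode all the $x_j$, padded with zeros to the required lengths. The predicate $V$ checks the preimages, the hash values and the padding. This proves part 1.

By a hybrid argument, the $\lambda$ inner products are jointly indistinguishable from uniform bits given $\tau$. The other copies in each hybrid can be hardwired into the circuit, so the distribution need not be efficiently samplable. Finally, one-way functions yield pseudorandom functions with $\lambda$-bit keys and any polynomial input length [6, 9]. Let $F_{\tau,\sigma}$ be such a function on $3L$-bit inputs, keyed by the inner products. Replacing the key by an independent uniform one, and then the function by a random one, proves part 2. ■
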